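# A SHORT PROOF OF FINITE CONVERGENCE FOR THE ITO–KUNISCH ACTIVE SET STRATEGY IN IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kunisch proved that their active set strategy for discrete total variation restoration, with exactly solved subproblems, reaches the minimizer in finitely many steps, provided that each change of the active set changes the iterate. A short, self-contained proof is given. It needs no smoothing, duality theory or descent estimate, and it covers every differentiable, strictly convex, coercive fit criterion. An example with four pixels shows that the condition on the iterates cannot be omitted.

**Résumé.** Ito et Kunisch ont montré que leur stratégie d'ensemble actif pour la restauration par variation totale discrète, avec résolution exacte des sous-problèmes, atteint le minimum en un nombre fini d'étapes si tout changement de l'ensemble actif modifie l'itéré. On en donne une preuve courte et autonome, valable pour tout critère différentiable, strictement convexe et coercif. Un exemple à quatre pixels montre que la condition sur les itérés ne peut être omise.

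## 1. Introduction

This note gives an elementary proof of the finite convergence theorem of Ito and Kunisch [4, Theorem 3.2], including the existence of the multipliers on which their algorithm depends.

The problem under consideration is

$$
\min\; E(u)=f(u)+g\sum_{i=1}^{p}|(Du)_i| \quad\text{over } u\in\mathbb R^m. \tag{1.1}
$$

Here $g>0$, the map $D:\mathbb R^m\to(\mathbb R^d)^p$ is linear, and $|\cdot|$ is the Euclidean norm. We assume throughout that

$$
f \text{ is differentiable and strictly convex, and } f(u)\to\infty \text{ as } |u|\to\infty. \tag{1.2}
$$

In image restoration, following Rudin, Osher and Fatemi [8], $(Du)_i\in\mathbb R^2$ is the discrete gradient at pixel $i$. The fit criterion used in [4] is

$$
f(u)=\tfrac{\mu}{2}\,u^tHu+\tfrac12|u-z|^2, \tag{1.3}
$$

where $z$ is the noisy image, $-H$ is the discrete Laplacian and $\mu\ge0$. Any $C^2$ function with $f''\ge\sigma I$, $\sigma>0$, is also admitted there. All these functions satisfy (1.2).

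The proof in [4] has three parts. The optimality system is taken from a Lagrangian theory for nonsmooth convex problems. Multipliers for the subproblems are then constructed by smoothing the norm, estimating the error in the smoothed minimizers, bounding the smoothed multipliers and passing to a cluster point. Finally, these multipliers and the constant $\sigma$ give a lower bound for the decrease of $E$ in each step. A similar penalization and passage to the limit is used in the elementary proof of the smooth multiplier rule in [3]. The multipliers could also be obtained from the sum and chain rules for subdifferentials [7, §23], which moves the work into the proofs of those rules. For related active set schemes we refer to [2, 5]; our comparison is with [4], which contains the only proof of the theorem known to us.

The proof below consists of two extremal choices. We choose *a shortest residual* and find that it is zero, which gives the multipliers. We then choose *an iterate of least cost* and find that it solves (1.1). No approximating problem or quantitative estimate occurs, and no result from the references is used.

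Both choices have antecedents. A least squares problem with norm bounds on subvectors, which yields either multipliers or a descent direction, was used by Dax [1] for facility location. Finiteness arguments based on the cost are classical for active set methods, see [6, Chapter 23]. The observation that each iterate is feasible for the next subproblem is taken from [4].

Section 2 provides the multipliers. Section 3 contains the algorithm, the convergence theorem and the one dimensional case. Section 4, which is not needed for the proof, exhibits a cycle that can occur without the hypothesis of the theorem.

## 2. Constrained problem and Lagrange multiplier

For $J\subset\{1,\dots,p\}$ put $Cu=((Du)_j)_{j\in J}$ and consider

$$
\min\; E(u)\quad\text{subject to}\quad (Du)_j=0\ \text{ for } j\in J. \tag{2.1}
$$

Since $E$ is continuous, coercive and strictly convex, (2.1) has exactly one solution. For $J=\emptyset$ this is the solution $u^*$ of (1.1). We write $f'$ for the gradient of $f$ and a dot for Euclidean inner products.

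**Lemma 2.1.** *Let $u$ solve (2.1). Then there is $\lambda\in(\mathbb R^d)^p$ such that*

$$
f'(u)+gD^t\lambda=0, \tag{2.2}
$$

$$
\lambda_i=\frac{(Du)_i}{|(Du)_i|}\ \text{ if } (Du)_i\neq0,\qquad |\lambda_i|\le1\ \text{ if } i\notin J, \tag{2.3}
$$

*and $(\lambda_j)_{j\in J}\in\operatorname{range}(C)$.*

*Proof.* Condition (2.3) says that each $\lambda_i$ lies in a convex set $K_i$. This set is a single point if $(Du)_i\ne0$, all of $\mathbb R^d$ if $i\in J$, and the closed unit ball otherwise. Among these $\lambda$ choose one for which

$$
r=-f'(u)-gD^t\lambda
$$

is shortest. This is possible because $r$ ranges over the sum of a compact set and a subspace, which is closed.

The gradient of $\frac12|r|^2$ with respect to $\lambda_i$ is $-g(Dr)_i$, so $\lambda_i$ maximizes $\nu\cdot(Dr)_i$ over $\nu\in K_i$. Thus $(Dr)_i=0$ if $i\in J$, and $\lambda_i\cdot(Dr)_i=|(Dr)_i|$ if $K_i$ is the ball. It follows that $u+tr$ is feasible for (2.1) and that, as $t\to0^+$,

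$$
|(Du)_i+t(Dr)_i|=|(Du)_i|+t\,\lambda_i\cdot(Dr)_i+o(t)
$$

whenever $(Du)_i=0$. When $(Du)_i\neq0$, the same formula is the first order expansion of the norm. Summing over $i$ gives

$$
0\le E(u+tr)-E(u)=t\,(f'(u)+gD^t\lambda)\cdot r+o(t)=-t|r|^2+o(t).
$$

Hence $r=0$. Finally, projecting $(\lambda_j)_{j\in J}$ orthogonally onto $\operatorname{range}(C)=\ker(C^t)^\perp$ preserves (2.2, 2.3). $\square$

By the equality case of the Cauchy–Schwarz inequality, (2.3) is equivalent to requiring $\lambda_i\cdot(Du)_i=|(Du)_i|$ and $|\lambda_i|\le1$ for $i\notin J$. The multipliers of Lemma 2.1 are therefore exactly those of [4, Lemma 3.1], with the components on and off $J$ collected in one vector.

## 3. Active set strategy

### 3.1. Finite convergence

In this notation Algorithm 1 of [4] reads as follows.

**Algorithm.**

Step 1: Fix $c>0$ and a starting pair $(u^0,\lambda^0)$ with all $|\lambda^0_i|\le1$. Put $k=0$.

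Step 2: Determine $J^k=\{j:\ |\lambda^k_j+c\,(Du^k)_j|\le1\}$.

Step 3: Let $u^{k+1}$ solve (2.1) with $J=J^k$, and let $\lambda^{k+1}$ be any multiplier as in Lemma 2.1. Increase $k$ by one and return to Step 2.

**Theorem 3.1** (Ito and Kunisch). *Assume (1.2), and suppose that $u^{k+1}\ne u^k$ whenever $k\ge1$ and $J^k\ne J^{k-1}$. Then for all sufficiently large $k$ we have $u^k=u^*$ and $|\lambda^k_i|\le1$ for every $i$.*

*Proof.* Since $u^k$ is determined by $J^{k-1}$, the iterates take only finitely many values. Choose $k\ge1$ for which $E(u^k)$ is least.

If $(Du^k)_j\neq0$, then (2.3) gives $|\lambda^k_j+c(Du^k)_j|=1+c|(Du^k)_j|>1$. Consequently

$$
J^k=\{j:\ (Du^k)_j=0\ \text{ and }\ |\lambda^k_j|\le1\}. \tag{3.1}
$$

Thus $u^k$ is feasible for the problem whose unique solution is $u^{k+1}$. As $E(u^k)\le E(u^{k+1})$, we get $u^{k+1}=u^k$, and the hypothesis yields $J^{k-1}=J^k$.

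Now $|\lambda^k_i|\le1$ for every $i$: on $J^{k-1}$ by (3.1), and off $J^{k-1}$ by (2.3). By (2.2) the convex function $v\mapsto f(v)+g\,\lambda^k\cdot Dv$ has zero gradient at $u^k$. Hence, for every $v$,

$$
E(v)\ \ge\ f(v)+g\,\lambda^k\cdot Dv\ \ge\ f(u^k)+g\,\lambda^k\cdot Du^k\ =\ E(u^k), \tag{3.2}
$$

where the equality comes from (2.3). So $u^k=u^*$. Since $u^{k+1}=u^k$ is again an iterate of least cost, the same argument applies to $k+1$, and by induction to all later indices. $\square$

**Remark 3.2.** The active sets and multipliers also become constant. For large $k$, (3.1) gives $J^k=\{j:(Du^*)_j=0\}$. Then $\lambda^{k+1}$ is determined off this set by (2.3), and on it by (2.2) and the range condition.

**Remark 3.3.** Formula (3.1) holds for every $k\ge1$, and (3.2) holds whenever $J^{k-1}\subset J^k$, equality being allowed. This inclusion is therefore a valid stopping test, and the same proof gives Theorem 3.1 under the weaker hypothesis

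$$
u^{k+1}=u^k\ \Longrightarrow\ J^{k-1}\subset J^k\qquad(k\ge1). \tag{3.3}
$$

### 3.2. One dimensional problem

For the one dimensional signals of [4, §3.3], $D$ is an invertible difference matrix. In this case no hypothesis on the iterates is needed.

**Corollary 3.4.** *If (1.2) holds and $D$ is surjective, then $u^k=u^*$ for all sufficiently large $k$.*

*Proof.* We verify (3.3). If $u^{k+1}=u^k$, then $\lambda^{k+1}=\lambda^k$ by (2.2), since $D^t$ is injective. An index $j\in J^{k-1}\setminus J^k$ would satisfy $(Du^k)_j=0$ and $|\lambda^k_j|=|\lambda^{k+1}_j|\le1$, contrary to (3.1). $\square$

In [4] this conclusion is drawn from Lemma 3.3 of that paper, which asserts that surjectivity implies the hypothesis of Theorem 3.1. That lemma should be read as asserting (3.3), which is the case treated in its proof. Indeed, for (1.3) with $z=0$ and $J^0=\emptyset$ one has $u^1=u^2=0$, although $J^1$ contains every index.

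## 4. An example of cycling

For images $D$ is not surjective, and the multipliers need not be unique. The following run of the algorithm never reaches $u^*$.

**Example 4.1.** Take (1.3) with any $\mu\ge0$ on the grid of [4] with mesh size $h=1/3$. There are four interior pixels, and backward differences with zero boundary values give

$$
hDu=\big((u_1,u_1),\ (u_2-u_1,u_2),\ (u_3,u_3-u_1),\ (u_4-u_3,u_4-u_2)\big).
$$

Let $g=c=h$ and $z=(-1,1,1,1)$. For both $J=\{1,3,4\}$ and $J'=\{1,2,4\}$ the only feasible point of (2.1) is $u=0$. Corresponding multipliers are

$$
\lambda=\big((0,0),(0,1),(1,1),(1,0)\big),\qquad
\lambda'=\big((0,0),(1,1),(1,0),(0,1)\big).
$$

Indeed, $gD^t\lambda=gD^t\lambda'=z=-f'(0)$ and $|\lambda_2|=|\lambda'_3|=1$. The range conditions hold because $\lambda$ agrees on $J$ with $hD(0,2,1,2)$, and $\lambda'$ agrees on $J'$ with $hD(0,1,2,2)$.

The start $u^0=(0,1,0,0)$, $\lambda^0=0$ gives $J^0=J$. Step 2 sends $(0,\lambda)$ to $J'$ and $(0,\lambda')$ to $J$. With these multipliers the active sets alternate forever, and $u^k=0$ for all $k\ge1$. However, for $v=(0,1,1,1)$ and small $t>0$,

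$$
E(tv)-E(0)=(2\sqrt2-3)\,t+O(t^2)<0,
$$

so $u^*\neq0$. $\square$
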